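# Distributed online soft thresholding on switching networks: a cube-root law for the dynamic regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** O-DISTA is a distributed algorithm that tracks the minimizer of a sparse time-varying problem by running $r$ iterations of local averaging and soft thresholding in each time slot. Its dynamic regret has been analyzed on regular, time-invariant networks. We ask how large $r$ must be when the network is only connected and may be rewired between slots. For $N$ nodes whose losses are strongly convex only collectively, we prove that the worst-case coefficient of the path length is $\exp(\Theta(N(\log r/r)^{1/3}))$, up to factors polynomial in $N$, whenever $r\ge4\log^*N$. The coefficient is polynomial if and only if $r=\Omega(N^3/\log^2N)$. The same law governs equal-neighbor consensus and the cover time of the random walk on slowly evolving graphs.

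## 1 Introduction

In distributed sparse tracking, each node of a network takes a few measurements of a moving sparse vector. No node can identify the vector alone, so the nodes alternate local descent with exchanges of estimates. Performance is commonly measured by the dynamic regret, which is bounded in terms of the path length of the minimizers [8].

In [6], Fosson proposes O-DISTA, an online version of the distributed iterative soft thresholding algorithm of [11]. In each time slot, the nodes perform $r$ inner iterations based on plain neighborhood means. The analysis assumes that the graph is regular and never changes. Regularity is presented there as a technical condition, and an experiment on a non-regular grid supports this view. The discussion of that experiment also envisages moving sensors, whose graph would be neither regular nor fixed.

This suggests a question: *if the graph changes between slots, how many inner iterations does O-DISTA need?* For pure averaging, the two extremes are known. Rewiring after every step can make convergence exponentially slow [1, 9], while about $N^3$ steps mix any fixed connected graph [7]. In between, the best lower bound we know of is $2^{\Omega(N^\epsilon)}$ for $r=N^{1-\epsilon}$ [1], which says nothing once $r\ge N$.

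In this paper, we determine the trade-off. Let $\Gamma(N,r)$ be the worst-case ratio between cumulative tracking error and path length, as defined in Section 2. We prove that

$$
N^{-C}e^{cNs_r}\le\Gamma(N,r)\le N^Ce^{CNs_r},\qquad s_r:=\Big(\frac{\log 2r}{r}\Big)^{1/3},\tag{1}
$$

together with corresponding bounds on the dynamic regret. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

The lower bound holds for all $r$, and uses two alternating graphs and a fixed 1-sparse target in $\mathbb R^2$. The upper bound holds for $r\ge4\log^*N$, where $\log^*N$ is the number of times the logarithm must be applied to $N$ to reach a value at most 1. For smaller $r$ we obtain only $e^{CN}$, which leaves a factor $O((\log^*N)^{1/3})$ in the exponent.

Sections 2 and 3 describe the problem and the algorithm. Section 4 analyzes the propagation of information, and Section 5 derives the upper bound. Section 6 constructs the adversarial network, and Section 7 derives the lower bound and its consequences. Section 8 concludes.

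## 2 Problem statement

Let $\mathcal V$ be a set of $N\ge2$ nodes. In slot $t=0,\dots,T$, node $v$ receives the loss

$$
f_{v,t}(x)=\tfrac12x^TQ_{v,t}x+\phi_{v,t}^Tx+\lambda\|x\|_1,\qquad x\in\mathbb R^n,\quad\lambda>0.
$$

The nodes communicate over an undirected graph $\mathcal G_t$ with a loop at each node. We write $\mathcal N_v\ni v$ for the current neighborhood of $v$, and $d_v=|\mathcal N_v|$. The averaging matrix $P_t$ has entries $P_t(v,w)=1/d_v$ for $w\in\mathcal N_v$, and zero otherwise. The local mean is $\bar x_v=\sum_wP_t(v,w)x_w$. Given $\tau>0$, the network loss at $X=(x_v)_{v\in\mathcal V}$ is

$$
F_t(X)=\sum_{v}\Big[f_{v,t}(x_v)+\frac1{2\tau d_v}\sum_{w\in\mathcal N_v}\|\bar x_w-x_v\|_2^2\Big].
$$

On a regular graph, this is the functional of [6].

**Assumption 1.** Each $\mathcal G_t$ is connected and stays fixed during slot $t$.

**Assumption 2.** For all $v,t$, we have $0\preceq Q_{v,t}\preceq I/\tau$ and $\sum_vQ_{v,t}\succeq\sigma I$, where $0<\sigma\le1/\tau$. For each $t$, the losses $f_{v,t}$ have a common minimizer $x_t^\star$.

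The last condition says that $F_t$ is minimized by the consensus $X_t^\star=(x_t^\star,\dots,x_t^\star)$, as in [6, Lemma 3]. It is relaxed in Remark 1. The individual $Q_{v,t}$ may be singular, as happens with compressed measurements.

### 2.1 Performance metric: dynamic regret

Let $X_t=(x_{v,t})_v$ be the estimates held before the data of slot $t$ arrive. We define

$$
\mathbf{Reg}^d_T=\sum_{t=0}^T\big(F_t(X_t)-F_t(X_t^\star)\big),\qquad E_t=\max_v\|x_{v,t}-x_t^\star\|_2 .
$$

Let $\Delta_t=\|x_t^\star-x_{t-1}^\star\|_2$ for $t\ge1$, and $\Delta_0=E_0$. The *tracking factor* $\Gamma(N,r)$ is the least number such that O-DISTA with $r$ inner iterations satisfies

$$
\sum_{t=0}^TE_t\le\frac{\Gamma(N,r)}{\tau\sigma}\sum_{t=0}^T\Delta_t
$$

on every instance obeying Assumptions 1 and 2.

### 2.2 Summary of previous literature on switching topologies

The closest results concern the iteration $x\mapsto P_tx$ and the associated random walk. They are collected in Table 1, where $r$ is the number of steps between changes of the graph.

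| Reference | Topology | Consensus or hitting time |
|---|---|---|
| [2, 7] | fixed | polynomial |
| [9, 12, 13] | degrees constant in time | polynomial |
| [1, 9] | arbitrary, $r=1$ | between $2^{\Omega(N)}$ and $N^{O(N)}$ |
| [1] | arbitrary, $r=N^{1-\epsilon}$ | at least $2^{\Omega(N^\epsilon)}$ |
| Corollary 2 | arbitrary, $r\ge4\log^*N$ | $e^{\Theta(Ns_r)}$, up to polynomial factors |

*Table 1: Worst-case bounds on connected graphs.*

At $r=N$, for example, our bounds give $\exp(\Theta(N^{2/3}\log^{1/3}N))$.

## 3 O-DISTA on a switching network

Let $\mathbb S_a$ denote componentwise soft thresholding at level $a$. Algorithm 1 restates [6, Algorithm 5], with local means taken in the current graph. One iteration here comprises an even and an odd step there.

> **Algorithm 1: O-DISTA**
>
> Set $x_{v,0}=0$. For $t=0,\dots,T$, all nodes do the following in parallel:
>
> 1. Set $x_v=x_{v,t}$, and receive $Q_{v,t}$ and $\phi_{v,t}$.
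> 2. Repeat $r$ times: set $c_v=\bar x_v$, and then $x_v\leftarrow\mathbb S_{\lambda\tau/2}\big[\tfrac12(x_v+\bar c_v-\tau Q_{v,t}x_v-\tau\phi_{v,t})\big]$.
> 3. Set $x_{v,t+1}=x_v$.

The communication part of one iteration is the stochastic matrix

$$
W_t=\tfrac12(I+P_t^2).
$$

Its stationary distribution is proportional to the degrees, so it can change from slot to slot.

### 3.1 Related literature

In [3], a proximal gradient method with several consensus steps per iteration is developed for time-varying graphs, and in [4] the dynamic regret of such a method is bounded. Both use doubly stochastic weights, whose stationary distribution never changes. In [10], consensus is combined with hard thresholding. In [5], the effect of the interval between changes on accelerated consensus is studied. These works do not address the exponential effect that arises with plain local means.

## 4 Propagation analysis for the local means

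In this section, we bound from below the entries of products of the matrices $W_t^r$ or $P_t^r$. The idea is that, in one slot, any informed set gains some number $J$ of nodes, while its signal is attenuated by only $e^{-CJs_r}$.

For Lemmas 1–3, we assume $r\ge\max\{r_0,4\log^*N\}$, where $r_0$ is a sufficiently large absolute constant, and we write $s=s_r$ and $m=\lfloor r/2\rfloor$. Fix a connected graph with matrix $P$, and a set $\emptyset\ne S\subsetneq\mathcal V$. Let

$$
O=\mathcal V\setminus S,\qquad o_v=|\mathcal N_v\cap O|,\qquad D_v=o_v+1\le N .
$$

Let $\nu\ge0$ be the first time at which the walk with transition matrix $P$ is in $S$, and let $H_k(v)=\Pr_v(\nu\le k)$. For each node $w$,

$$
P(w,S)\ge1/D_w\ \text{ if }\mathcal N_w\cap S\neq\emptyset,\qquad d_w=o_w\ \text{ otherwise.}\tag{2}
$$

In both cases,

$$
H_{k+1}(w)\ge H_k(v)/D_w\qquad\text{for }w\in\mathcal N_v.\tag{3}
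$$

Define the decreasing thresholds

$$
\eta_j=r^{-6}(j+1)^{-4}e^{-s(j+1)} .
$$

Let $J$ be the largest $j\ge0$ such that at least $j$ nodes of $O$ satisfy $H_r\ge\eta_j$. Set $U=\{v\in O:H_r(v)\ge\eta_J\}$ and $Z=O\setminus U$. By maximality, $|U|=J$. Moreover, if $O$ is sorted by decreasing $H_r$, the node of rank $j>J$ has $H_r<\eta_j$.

We first show that reaching a node with many neighbors in $O$ forces $J$ to be large.

**Lemma 1.** *If $H_{m+1}(v)\ge r^{-6}D_v^{-2}$, then $o_v\le J$.*

*Proof.* We may assume $D_v\ge2$. Start from $v_0=v$. As long as $v_i$ has a neighbor $w$ with $D_w\ge D_{v_i}^2e^{sD_{v_i}}$, set $v_{i+1}=w$. By (3) and induction,

$$
H_{m+1+i}(v_i)\ge r^{-6}D_{v_i}^{-2}.
$$

The value of $D$ is at least squared at each step, so $sD\ge1$ after $\lceil\log_2\log_2r\rceil$ steps. From then on, $sD_{v_{i+1}}\ge e^{sD_{v_i}}$. Since $sD<N$, the sequence stops at an index $i\le\lceil\log_2\log_2r\rceil+\log^*N$. Our assumption on $r$ gives $m+2+i\le r$.

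Let $D$ be the value at the last node. Each of its $D-1$ neighbors $w\in O$ has $D_w<D^2e^{sD}$. By (3), $H_r(w)\ge r^{-6}D^{-4}e^{-sD}=\eta_{D-1}$. Hence $J\ge D-1\ge o_v$. ∎

Lemma 1 and (3) give

$$
H_m(v)\ge r^{-6}\quad\Longrightarrow\quad v\in S\cup U\ \text{ and }\ o_w\le J\text{ for all }w\in\mathcal N_v.\tag{4}
$$

This applies to every $v\in S$. By (2), each neighbor of $S$ in $O$ then has $H_1\ge1/(J+1)$, so it belongs to $U$. Consequently $J\ge1$, and $d_v=o_v$ whenever $v\in Z$ or $o_v>J$.

The next lemma shows that $S$ does not lose much of its own signal during a slot.

**Lemma 2.** *For $u\in S$ and $0\le k\le2r$, we have $P^k(u,S)\ge2^{-16}r^{-6}(J+1)^{-6}$.*

*Proof.* Let $Z'=Z\cup\{v\in U:o_v>J\}$. By Lemma 1, every node with $o_v>J$ satisfies $d_v^2H_m(v)\le r^{-6}$. Thus $d_vH_m(v)\le r^{-6}/J$ on $Z'\cap U$. If $v\in Z$ has rank $j$, then, distinguishing $o_v\le J$ from $o_v>J$,

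$$
d_vH_m(v)\le\max\{J\eta_j,\ r^{-3}\eta_j^{1/2}\}\le r^{-6}(j+1)^{-2}.
$$

Reversibility, $d_uP^i(u,v)=d_vP^i(v,u)$, now yields for $u\in S$ and $i\le m$

$$
P^i(u,Z')\le\sum_{v\in Z'}d_vH_m(v)\le2r^{-6}\le\tfrac14 .
$$

Let $\delta_k=\min_{u\in S}P^k(u,S)$. Then $\delta_0=1$, $\delta_1\ge1/(J+1)$, and $\delta_{k+l}\ge\delta_k\delta_l$. Split $U\setminus Z'$ into $U_1$, where $d_v>2J$, and $U_2$, where $d_v\le2J$. Fix $u\in S$, $2\le k\le r$, and $i=\lfloor k/2\rfloor$. At least one of the following cases occurs.

- If $P^i(u,S)\ge\frac14$, then $P^k(u,S)\ge\delta_{k-i}/4$.
- If $P^i(u,U_1)\ge\frac14$, then $P^k(u,S)\ge\delta_{k-i-1}/8$, because $P(v,S)=1-o_v/d_v\ge\frac12$ on $U_1$.
- If $P^i(u,U_2)\ge\frac14$, then Cauchy–Schwarz gives $P^{2i}(u,u)\ge\sum_{v\in U_2}P^i(u,v)^2/d_v\ge1/(32J^2)$. Hence $P^k(u,S)\ge1/(32(J+1)^3)$.

By induction on $l$, we obtain $\delta_k\ge8^{-l}/(32(J+1)^3)$ for $k\le\min\{2^l,r\}$. Choosing $r\le2^l<2r$ gives $\delta_k\ge2^{-8}r^{-3}(J+1)^{-3}$ for $k\le r$. Supermultiplicativity gives the claim for $k\le2r$. ∎

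The cube root comes from the following lemma.

**Lemma 3.** *If $Z\ne\emptyset$, then $J\ge(\log r)/(100s)$.*

*Proof.* Suppose the contrary, and set $\alpha=16s^3$. For $r_0$ large,

$$
\alpha\le\tfrac1{20},\qquad(1+\alpha)^m\ge r^6,\qquad J+1\le\sqrt r,\qquad e^{18\alpha^{1/3}J}\le\sqrt r .
$$

Let $\psi(v)=\mathbb E_v(1+\alpha)^{-\nu}$. Then $\psi=1$ on $S$, $P\psi=(1+\alpha)\psi$ on $O$, and $0<\psi\le H_m+r^{-6}$. For $Y\subseteq O$, summing the equation for $\psi$ over $Y$ gives the flux identity

$$
\Phi(Y):=\alpha\sum_{v\in Y}d_v\psi(v)=\sum_{v\in Y}\ \sum_{w\in\mathcal N_v\setminus Y}\big(\psi(w)-\psi(v)\big).\tag{5}
$$

The function $\Phi$ increases with $Y$. If $Y$ is a sublevel set of $\psi$, every term on the right is positive.

For $i\ge1$, let

$$
Y_i=\{\psi\le2^{-i}\},\qquad\Phi_i=\Phi(Y_i),\qquad B_i=Y_i\setminus Y_{i+1},\qquad b_i=|B_i|.
$$

Choose the integer $k$ with $r^6/4<2^k\le r^6/2$. Every node outside $Y_k$ satisfies the hypothesis of (4). Therefore $Y_k\supseteq Z\ne\emptyset$ and $\sum_{i=1}^{k-1}b_i\le J$.

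*Lower bound on the flux.* For $1\le i<k$, the interval $(2^{-i-1},2^{-i})$ contains an open interval of length at least $2^{-i-1}/(b_i+1)$ in which $\psi$ takes no value. The nodes below this gap form a nonempty subset of $Y_i$. By connectivity an edge crosses the gap, so (5) gives

$$
\Phi_i\ge\frac{2^{-i-1}}{b_i+1}.\tag{6}
$$

*Loss of flux in one band.* Let $2\le i\le k-2$ and $\bar b_i=b_{i-1}+b_i+b_{i+1}$. We count the pairs $(v,w)$ with $v\in B_i$ and $w\in\mathcal N_v$.

- At most $\bar b_i^2$ pairs have $w\in B_{i-1}\cup B_i\cup B_{i+1}$.
- At most $2^i\Phi_i$ pairs have $w\notin Y_{i-1}$, since each contributes at least $2^{-i}$ to $\Phi_i$.
- At most $2^{i+2}\Phi_{i+1}$ pairs have $w\in Y_{i+2}$, since each contributes at least $2^{-i-2}$ to $\Phi_{i+1}$.

It follows that

$$
\Phi_i-\Phi_{i+1}\le\alpha2^{-i}\sum_{v\in B_i}d_v\le\alpha2^{-i}\bar b_i^2+\alpha\Phi_i+4\alpha\Phi_{i+1}.
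$$

By (6) at index $i+1$, we have $2^{-i}\bar b_i^2\le8\bar b_i^3\Phi_{i+1}$. Using $1+y^3\le e^{3y}$ for $y\ge0$, we obtain

$$
\Phi_i\le\frac{1+4\alpha}{1-\alpha}\,(1+8\alpha\bar b_i^3)\,\Phi_{i+1}\le\sqrt2\,e^{6\alpha^{1/3}\bar b_i}\,\Phi_{i+1}.
$$

Since $\sum_i\bar b_i\le3J$, multiplying these inequalities gives

$$
\Phi_2\le2^{(k-3)/2}\sqrt r\ \Phi_{k-1}.\tag{7}
$$

*Upper bound on the last flux.* Consider an edge with $v\in Y_{k-1}$ and $w\notin Y_{k-1}$. By (4), $o_v,o_w\le J$. By (2) and the equation for $\psi$, we have $\psi(v)\ge\psi(w)/(2D_v)$. Thus $\psi(w)\le4(J+1)2^{-k}<1$, and so $w\in U$. There are therefore at most $J^2$ such edges, and

$$
\Phi_{k-1}\le4(J+1)^32^{-k}.
$$

Finally, (6) gives $\Phi_2\ge1/(8(J+1))$. Substituting both bounds in (7) yields

$$
r^3/2<2^{k/2}\le12(J+1)^4\sqrt r\le12r^{5/2},
$$

which is false for large $r$. ∎

We can now pass from one slot to many.

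**Proposition 1.** *Let $r\ge4\log^*N$. Let each of $K_1,\dots,K_N$ be the matrix $P^r$ or $W^r$ of some connected graph. Then every entry of $K_N\cdots K_1$ is at least $N^{-C}e^{-CNs_r}$.*

*Proof.* For bounded $N$, the elementary bound $(2N^2)^{-N}$ suffices: each step enlarges the support of a column until it is full, and edges and loops have weight at least $1/(2N^2)$. We may thus assume that $N$ is large, and hence that $r\ge r_0$.

Suppose first that $r\le N^4$. For $r\le k\le2r$, the strong Markov property gives $P^k(v,S)\ge H_r(v)\min_{l\le2r}\delta_l$. Moreover, $W^r=2^{-r}\sum_j\binom rjP^{2j}$ puts weight at least $\frac12$ on such powers. By Lemma 2, both $K=P^r$ and $K=W^r$ satisfy

$$
K\mathbf 1_S\ge\theta\,\mathbf 1_{S\cup U},\qquad\theta=2^{-17}r^{-12}(J+1)^{-10}e^{-s(J+1)} .
$$

Since $\log(J+1)\le\log(1/s)+s(J+1)$, we have $\log(1/\theta)\le C(\log r+sJ)$. By Lemma 3, this is at most $CsJ$ unless $S\cup U=\mathcal V$.

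Start from $S=\{w\}$ and apply $K_1,K_2,\dots$, replacing $S$ by $S\cup U$ each time. The increments $J\ge1$ sum to $N-1$, and only the last one can incur the extra cost $C\log r$. Column $w$ is therefore at least $r^{-C}e^{-CNs}$ after at most $N-1$ factors. Further stochastic factors preserve this bound.

If $r>N^4$, each $P^k$ with $k\ge r$ is a stochastic matrix times $(P^{N^3})^N$. The case just proved applies to the latter, and $Ns_{N^3}=O(\log N)$. Hence all entries of $K_1$ are already at least $N^{-C}$. ∎

For the remaining values of $r$, we use a cruder estimate.

**Lemma 4.** *Every entry of a product of $2N$ matrices $W$ of connected graphs is at least $e^{-12N}$.*

*Proof.* Let $\epsilon=e^{-12N}$ and $z_0=\mathbf 1_{\{w\}}+\epsilon\mathbf 1$, and let $z_k$ be the image of $z_0$ after $k$ factors. Set $\Lambda_k=\sum_v\log z_k(v)$.

In the graph of the next factor, take a shortest path $v_0,\dots,v_l$ from a maximizer to a minimizer of $z_k$. No node lies in more than three of the sets $\mathcal N_{v_i}$, so $\sum_id_{v_i}\le3N$. For $i\ge1$ we have $z_{k+1}(v_i)\ge z_k(v_{i-1})/(2d_{v_i}^2)$, and at every other node $z_{k+1}\ge z_k/2$. Since $\log d\le d/e$,

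$$
\Lambda_{k+1}\ge\Lambda_k+\log\frac{\max z_k}{\min z_k}-3N .
$$

If column $w$ of the product had an entry below $\epsilon$, then $\min z_k\le2\epsilon$ for all $k\le2N$, because the minimum is nondecreasing. Also $\max z_k\ge4^{-N}$. Each step would thus increase $\Lambda$ by at least $7N$. This contradicts $\Lambda_0\ge-12N^2$ and $\Lambda_{2N}\le N\log2$. ∎

## 5 Dynamic regret analysis for O-DISTA

We now transfer these estimates to the nonlinear iteration. Let $\beta$ be a lower bound on the entries of all products of $2N$ matrices $W_t^r$. Let $\Psi_t$ be the map $X_t\mapsto X_{t+1}$, and write $\|X\|=\max_v\|x_v\|_2$.

**Lemma 5.** *Each $\Psi_t$ is nonexpansive in $\|\cdot\|$. The composition of $2N+1$ consecutive maps is a contraction with factor $\rho=1-\beta\tau\sigma/(16N^4)$.*

*Proof.* Consider one inner iteration on two trajectories, and omit $t$. Let $e_v$ be their difference at $v$, and set

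$$
y_v=\|e_v\|_2^2,\qquad\mathrm{var}_v=\sum_wP(v,w)\|e_w-\bar e_v\|_2^2=(Py)_v-\|\bar e_v\|_2^2 .
$$

Soft thresholding is nonexpansive, and $(I-\tau Q_v)^2\preceq I-\tau Q_v$. By convexity and $P(v,v)\ge1/N$, the updated vector $y^+$ satisfies

$$
y^+\le Wy-\xi,\qquad\xi_v:=\frac\tau2e_v^TQ_ve_v+\frac{\mathrm{var}_v}{2N}\ge0 .\tag{8}
$$

This proves nonexpansiveness.

For $w\in\mathcal N_v$, we have $\|e_w-e_v\|_2^2\le2N\,\mathrm{var}_v\le4N^2\xi_v$. Summing along a simple path, any two nodes satisfy $\|e_u-e_w\|_2^2\le4N^3\sum_v\xi_v$. If $u$ maximizes $y$, then

$$
\tau\sigma\max y\le\tau\sum_ve_u^TQ_ve_u\le2\tau\sum_ve_v^TQ_ve_v+2\sum_{v\ne u}\|e_u-e_v\|_2^2\le8N^4\sum_v\xi_v .\tag{9}
$$

Apply (8) to the last iteration of the first slot, and use $y^+\le Wy$ during the next $2N$ slots. Every final squared difference is then at most

$$
\max y-\beta\sum_v\xi_v\le\Big(1-\frac{\beta\tau\sigma}{8N^4}\Big)\max y .
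$$

Taking square roots completes the proof. ∎

The upper bound in (1) follows.

**Theorem 1.** *Let $A=N^Ce^{CNs_r}/(\tau\sigma)$ if $r\ge4\log^*N$, and $A=e^{CN}/(\tau\sigma)$ otherwise. Under Assumptions 1 and 2, O-DISTA satisfies $\sum_{t=0}^TE_t\le A\sum_{t=0}^T\Delta_t$ and*

$$
\mathbf{Reg}^d_T\le2\lambda N\sqrt n\,A\sum_{t=0}^T\Delta_t+\frac{5N}{2\tau}A^2\sum_{t=0}^T\Delta_t^2 .
$$

*Proof.* Since $x_t^\star$ minimizes every $f_{v,t}$, we have $\Psi_t(X_t^\star)=X_t^\star$. Let $\Psi_{i\to t}=\Psi_{t-1}\circ\dots\circ\Psi_i$, with $\Psi_{t\to t}$ the identity, and set $X_{-1}^\star=X_0$. Then

$$
X_t-X_t^\star=\sum_{i=0}^t\big[\Psi_{i\to t}(X_{i-1}^\star)-\Psi_{i\to t}(X_i^\star)\big].
$$

Lemma 5 gives $E_t\le\sum_{i\le t}\rho^{\lfloor(t-i)/(2N+1)\rfloor}\Delta_i$. This convolution kernel has sum

$$
\frac{2N+1}{1-\rho}\le\frac{48N^5}{\beta\tau\sigma}\le A,
$$

by Proposition 1 and Lemma 4. Young's inequality yields $\sum E_t\le A\sum\Delta_t$ and $\sum E_t^2\le A^2\sum\Delta_t^2$.

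Optimality implies $\|Q_{v,t}x_t^\star+\phi_{v,t}\|_\infty\le\lambda$. Hence

$$
f_{v,t}(x_{v,t})-f_{v,t}(x_t^\star)\le2\lambda\sqrt n\,E_t+E_t^2/(2\tau).
$$

The consensus penalty of each node is at most $2E_t^2/\tau$. Summing over $v$ and $t$ gives the regret bound. ∎

**Remark 1.** Suppose only that $\operatorname{dist}(0,\partial f_{v,t}(x_t^\star))\le\epsilon_t$ for all $v$. One iteration then moves $X_t^\star$ by at most $\tau\epsilon_t/2$. The same telescoping proves the bound on $\sum E_t$ with $\Delta_{t+1}$ replaced by $\Delta_{t+1}+r\tau\epsilon_t/2$.

**Remark 2.** Either half of the topology assumption in [6] is enough for a polynomial bound. If the graph is fixed, or if every $\mathcal G_t$ is regular, the matrices share a stationary distribution $\pi\ge N^{-2}$. By (8) and (9), each iteration multiplies $\pi^Ty$ by at most $1-\tau\sigma/(8N^6)$. The tracking factor is then $O(N^6\log N)$ for every $r$.

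## 6 An adversarial switching network

The construction combines two known devices. A clique of $q$ nodes attached to a path of length $q$ traps a walk for about $q^3$ steps [2, 7]. Changes of degree can create a drift on undirected graphs [1].

Informally, we chain $\Theta(N/q)$ traps. During one slot, a geometrically decaying signal along the chain grows by $\exp(O(r/q^3))$. Exchanging the chain with a set of leaves reduces the signal by a power of $q$. The two effects balance when $r/q^3\asymp\log q$, that is, when $q\asymp1/s_r$.

A *phase* consists of 18 slots, or $R=18r$ steps.

**Proposition 2.** *For all $N\ge2$ and $r\ge1$, there are connected graphs $\mathcal G^0,\mathcal G^1$, distinct nodes $v^+,v^-$, and an integer $T_0\ge N^{-C}e^{cNs_r}$ with the following property. Let the graphs alternate from phase to phase, starting with either one. Let $K$ denote the matrix $P$ or $W$ of the current graph. Suppose that $\chi_k(v^+)\le1$ for all $k$, and that*

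$$
\chi_0(v)\le0,\qquad\chi_{k+1}(v)=(K\chi_k)(v)\qquad\text{for }v\ne v^+ .
$$

*Then $\chi(v^-)\le\frac14$ at the start of each of the first $T_0$ phases.*

*Proof.* Let $q=4^L$ be the least power of 4 with $q\ge4096$ and $q^3\log q\ge16R$. Then $q\le C/s_r$. With $\kappa=1+q^{-3}$,

$$
\kappa^{2R}\le q^{1/8},\qquad q(5/8)^R\le1 .\tag{10}
$$

For the second inequality, use $R\ge18$ if $q=4096$; otherwise, minimality gives $R\ge q$.

Set $M=\lfloor N/(4q)\rfloor$ and $T_0=\max\{1,2^{M-3L-4}\}$. If $q\le N$, then $T_0\ge2^{N/(4q)}/(32N^{3/2})$. If $q>N$, then $Ns_r\le C$. In both cases $T_0$ is large enough. The claim is trivial when $T_0=1$, so assume $M>3L+4$.

*The graphs.* Form disjoint groups $V_i^j$ of $2q$ nodes, for $j\in\{0,1\}$ and $1\le i\le M$. Any remaining nodes are called spare. Besides its loops, $\mathcal G^j$ has the following edges.

- In $V_i^j$, a *port* $p_i$ and $q$ *core* nodes form a clique.
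- The other $q-1$ nodes of $V_i^j$ form a path of $q$ edges from $p_i$ to $p_{i+1}$. For $i=M$, they form a path hanging from $p_M$.
- For $i\le M-L$, the nodes of $V_i^{1-j}$ are leaves attached to the core nodes of $V_{i+L}^j$, two to each. We call them *shifted leaves*.
- All other nodes are leaves attached to $p_M$.

Choose $v^+\in V_1^0$ and $v^-\in V_M^0$.

*Two comparison functions.* On $\mathcal G^j$, set $g(p_i)=2^{-i}$, and $g=(1-q^{-2})2^{-i}$ on the core of $V_i^j$. Interpolate $g$ linearly between consecutive ports, and keep it constant on the last path. Give each leaf the value of the node to which it is attached. Then $2^{-i-1}\le g\le2^{-i}$ on $V_i^j$.

Consider $\sum_{w\in\mathcal N_v}(g(w)-g(v))$. It vanishes at leaves and path nodes. At $p_i$, the incoming path contributes at most $2^{-i}/q$, the core contributes $-2^{-i}/q$, and the remaining terms are nonpositive. At a core node, the sum is $2^{-i}/q^2$, while $d_v\ge q+1$. Since $(q^2-1)(q+1)\ge q^3$, we conclude that $Pg\le\kappa g$.

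Let $\ell$ equal $g$ on the shifted leaves and zero elsewhere. Then $P\ell\le\ell/2+2g/q$, and so $P^2\ell\le\ell/4+3\kappa g/q$. For both choices of $K$,

$$
Kg\le\kappa^2g,\qquad K\ell\le\tfrac58\ell+\tfrac2qg .\tag{11}
$$

*One phase.* Let $\epsilon=2^{3L+1-M}$. Suppose that, at the start of a phase with graph $\mathcal G^j$, some $\omega\ge0$ satisfies

$$
\chi\le\omega+2^{L+1-i}\text{ on }V_i^j,\qquad\chi\le\omega+2^{2L+1-i}\text{ on }V_i^{1-j},\qquad\chi\le\omega\text{ on spare nodes.}\tag{12}
$$

This holds initially with $\omega=0$. With $a_0=2^{L+2}$ and $b_0=qa_0$, it implies $\chi\le\omega+\epsilon+a_0g+b_0\ell$. Define

$$
a_{h+1}=\kappa^2a_h+2b_h/q,\qquad b_{h+1}=5b_h/8 .
$$

After $h$ steps of the phase, $\chi\le\omega+\epsilon+a_hg+b_h\ell$. Away from $v^+$, this follows by induction from (11). At $v^+$, it holds because $a_hg(v^+)\ge a_02^{-L-2}=1$.

By (10) and $q\ge4096$,

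$$
a_R+b_R\le\big(\tfrac{19}3\kappa^{2R}+1\big)a_0\le\tfrac{22}3q^{1/8}a_0\le\tfrac12\sqrt q\,a_0=2^{2L+1}.
$$

Thus $\chi\le\omega+\epsilon+2^{2L+1}g$ at the end of the phase. The last term is at most $2^{2L+1-i}$ on $V_i^j$, at most $2^{L+1-i}$ on the shifted leaves of group $i$, and at most $\epsilon$ on the other leaves. Hence (12) holds for $\mathcal G^{1-j}$, with $\omega+2\epsilon$ in place of $\omega$.

After $k<T_0$ phases, we obtain $\chi(v^-)\le(2k+1)\epsilon\le2T_0\epsilon=\frac14$. ∎

## 7 Dynamic regret lower bound for O-DISTA

We apply Proposition 2 to a localization problem with two cells. The target occupies the first cell, and only $v^+$ can distinguish the two.

**Theorem 2.** *For all $N\ge2$, $r\ge1$, and $\lambda,\tau>0$, there is an instance satisfying Assumptions 1 and 2, with $n=2$, $\sigma=1/\tau$, constant local losses, and $x_t^\star=(1,0)^T$, such that for all sufficiently large $T$,*

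$$
\sum_{t=0}^TE_t\ge N^{-C}e^{cNs_r},\qquad\mathbf{Reg}^d_T\ge\frac1\tau N^{-C}e^{cNs_r}.
$$

Since $\sum_t\Delta_t=1$ in this instance, the lower bound in (1) follows.

*Proof.* Use the alternating graphs of Proposition 2. With $x^\star=(1,0)^T$ and $\mathbf 1=(1,1)^T$, set

$$
Q_{v^+}=\frac1\tau I,\qquad Q_v=\frac1{2\tau}\mathbf 1\mathbf 1^T\quad(v\neq v^+),\qquad\phi_v=-Q_vx^\star-\lambda\mathbf 1 .
$$

These are Lasso losses, since $\phi_v$ lies in the range of $Q_v$. Up to a constant,

$$
f_v(x)=\tfrac12(x-x^\star)^TQ_v(x-x^\star)+\lambda(\|x\|_1-\mathbf 1^Tx),
$$

so $x^\star$ minimizes each of them.

Let $\chi(v)$ be the first component of $x_v$ minus the second. If all estimates lie in $[0,1]^2$, thresholding removes exactly the term $\lambda\tau\mathbf 1/2$. The update becomes

$$
x_{v^+}\leftarrow\tfrac12(\bar c_{v^+}+x^\star),\qquad x_v\leftarrow\tfrac12\bar c_v+\tfrac14\big(1+\chi(v),\,1-\chi(v)\big)^T\quad(v\ne v^+).
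$$

The estimates therefore stay in $[0,1]^2$, and $\chi$ satisfies the hypotheses of Proposition 2 with $K=W$. At the start of each of the first $T_0$ phases,

$$
E_t\ge\|x_{v^-}-x^\star\|_2\ge\frac{1-\chi(v^-)}{\sqrt2}\ge\frac12 .
$$

For the regret, take a simple path $w_0=v^+,\dots,w_l=v^-$ in the current graph. Each edge satisfies $\|x_{w_i}-x_{w_{i+1}}\|_2^2\le2\sum_{v\in\mathcal N_{w_i}}\|\bar x_{w_i}-x_v\|_2^2$. At the same times, therefore,

$$
F_t(X_t)-F_t(X_t^\star)\ge\frac1{4\tau N}\Big(\|x_{v^+}-x^\star\|_2^2+\sum_{i<l}\|x_{w_i}-x_{w_{i+1}}\|_2^2\Big)\ge\frac{\|x_{v^-}-x^\star\|_2^2}{4\tau N^2}\ge\frac1{16\tau N^2}.
$$

All other terms of the regret are nonnegative, so both claims hold for $T\ge18T_0$. ∎

**Remark 3.** The loss recurs whenever the target moves. By Theorem 1, eventually $\chi\ge\frac34$ at all nodes. If the target then switches cells at the start of a phase, Proposition 2 applies to $(\frac34-\chi)/2$. It gives $\chi(v^-)\ge\frac14$ for $T_0$ phase starts, while the correct value is $-1$. Each such move adds $\sqrt2$ to the path length and incurs the same lower bounds again.

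**Remark 4.** If every $Q_{v,t}\succeq\mu I$, then (8) gives a factor $O(1+1/(r\tau\mu))$ on any topology, and even without communication. This bound diverges as the Tikhonov parameter $\mu$ vanishes. By continuity, Theorem 2 persists when $Q_v$ is replaced by $(1-\tau\mu)Q_v+\mu I$ for sufficiently small $\mu$. Thus (1) describes the best bound that is uniform in $\mu$.

We can now answer the question posed in the introduction.

**Corollary 1.** *For $r=r(N)$, the factor $\Gamma(N,r)$ is bounded by a polynomial in $N$ if and only if $r=\Omega(N^3/\log^2N)$.*

*Proof.* The stated condition is equivalent to $r/\log2r=\Omega(N^3/\log^3N)$, that is, to $Ns_r=O(\log N)$. Theorem 2 gives necessity and Theorem 1 gives sufficiency. ∎

The same propositions apply to the linear problems of Table 1.

**Corollary 2.** *Let $r\ge4\log^*N$, and let a connected graph with loops be chosen arbitrarily every $r$ steps. The worst-case values of the following quantities, counted in whole slots, lie between $N^{-C}e^{cNs_r}$ and $N^Ce^{CNs_r}$:*

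*(a) the time for the iteration $x\mapsto P_tx$ to reduce $\max x-\min x$ below half its initial value;*

*(b) the expected hitting and cover times of the random walk.*

*Proof.* Let $\beta$ be the bound in Proposition 1. In any $N$ slots, the range of $x$ contracts by $1-\beta$, and the walk visits any given node with probability at least $\beta$. This gives the upper bounds.

For the lower bound in (b), start from $\chi_0=\mathbf 1_{\{v^+\}}$, hold $\chi(v^+)=1$, and apply the graphs of the first $T_0-1$ phases in reverse order. Then $\chi(v^-)$ is the probability that the walk from $v^-$ hits $v^+$ during those phases. By Proposition 2, it is at most $\frac14$.

For (a), build the network of Proposition 2 on each half of the nodes, and join the two nodes $v^+$ by an edge. Only their two rows of $P$ change. Start with $x=0$ on one half and $x=1$ on the other. Applying the proposition to $x$ and to $1-x$ shows that the range stays at least $\frac12$ for the required time. ∎

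## 8 Conclusions

For O-DISTA, regularity and time-invariance of the network can each be dropped at polynomial cost. Dropping both costs $\exp(\Theta(N(\log r/r)^{1/3}))$, and inner iterations remove this cost only when their number reaches the order $N^3/\log^2N$. The same threshold determines how slowly a graph must evolve for equal-neighbor consensus and random-walk exploration to take polynomial time.

These results are worst-case and asymptotic. The constants are not optimized, and the construction needs large networks. The exact order of the exponent remains open when $r$ tends to infinity more slowly than $\log^*N$.
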